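# On the Number of Linear Functions Composing Group Invariant Networks: Deep Sets Is the Only Primitive Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier count the linear pieces of a ReLU network up to Euclidean transformations. They show that this count is polynomial in the input dimension $n$ for shallow Deep Sets and exponential for fully connected networks. We determine how far this separation extends to other symmetries. For all primitive permutation groups and any fixed number of channels $m\ge2$, we find the exponential growth rate of the maximum number of linear regions of the shallow invariant model. The rate is the value of an entropy maximization that depends only on the degrees and multiplicities in the input representation. The refined count has the same rate unless the group is 2-transitive, in which case the model is Deep Sets itself. In particular, an invariant model with eleven parameters has $4^{n-o(n)}$ inequivalent linear pieces, matching the exponential rate of the fully connected model of the same width. For imprimitive groups we give conditions of optimal order under which both counts reach the fully connected rate.

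## 1 Introduction

Weight sharing is the usual way to build a symmetry into a neural network, and a basic theoretical question is how much complexity it removes. For ReLU networks, the classical measure is the number $c^\#$ of linear regions (Pascanu et al., 2013; Montúfar et al., 2014).

Takai et al. (2021) proposed a refinement $c^\sim$, which identifies linear pieces that differ by a Euclidean transformation. They compared two shallow models with $n$ inputs and $mn$ hidden units. For fixed $m\ge2$, the fully connected model has $c^\sim=\alpha^{n+o(n)}$, where
$$\alpha=m^m/(m-1)^{m-1}.$$
For the Deep Sets model of Zaheer et al. (2017), $c^\sim$ is at most polynomial in $n$. They attribute the gap to permutation invariance.

The same architecture is defined for every transitive group $G\le S_n$. It includes group convolutions and networks on the edge weights of a graph. We ask what the two measures are for these models, and whether $c^\sim$ still separates them from the fully connected one.

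Our main contribution is an answer for all *primitive* groups, that is, the transitive groups that preserve no nontrivial partition of the coordinates. We define a rate $\Psi_m(G)\in[\log(m+1),\log\alpha]$ from the decomposition of $\mathbb C^n$ into irreducible representations, and prove the following.

- For primitive groups, $c^\#=\exp(n\Psi_m(G)+o(n))$ (Theorem 1).
- For primitive groups that are not 2-transitive, also $c^\sim=\exp(n\Psi_m(G)+o(n))$ (Theorem 2). Thus exactly one architecture in this class has different rates for the two measures.
- For any transitive group, $c^\#$ has the fully connected rate if all irreducible constituents have degree $o(n)$. So does $c^\sim$ if they have degree $o(n/\log n)$. Neither order can be improved (Proposition 5).

The closest earlier counts outside Deep Sets are those of Xiong et al. (2020), who found the exact number of regions of an unpadded convolutional layer, and of Chen et al. (2022) for graph convolutions with one fixed propagation matrix. Neither treats $c^\sim$. The formula of Xiong et al. is governed by the overlaps of receptive fields. In our setting every unit sees the whole input, and the dependencies among units come from the group. Invariant shallow networks were classified by Agrawal and Ostrowski (2022), and Gibson et al. (2024) study equivariant piecewise linear maps through representation theory.

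Our lower bound selects hidden units at random and shows that their normals have almost the largest rank that the group allows. Rank formulas of this kind are known for freely independent operators (Arizmendi et al., 2024). Free behavior of random subsets of deterministic frames was studied by Anderson and Farrell (2014), Haikin et al. (2017), Magsino et al. (2021) and Kunisky (2023). Kunisky's theorem concerns one projection with off-diagonal entries at most $n^{-1/2+o(1)}$. We need an algebra of matrices whose off-diagonal entries merely tend to zero, so we give a direct proof by the standard cavity method; compare Bordenave et al. (2011). To pass from regions to inequivalent pieces, we adapt the random distinguishing sets of Babai (1981).

## 2 Preliminaries and background

Throughout, $m\ge2$ is fixed and logarithms are natural. Limits are taken along a sequence of transitive groups $G\le S_n$ with $n\to\infty$. We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\operatorname{Ent}$ for Shannon entropy. All projections are orthogonal.

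### 2.1 The two measures of complexity

Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $F:K\to\mathbb R$ be continuous and piecewise linear. A *linear region* is the closure of a connected component of the set of interior points near which $F$ is affine. Their number is $c^\#(F)$.

Following Takai et al. (2021), two regions $D,D'$ are *equivalent* if some Euclidean transformation $\phi$ satisfies $\phi(D)=D'$ and $F\circ\phi=F$ on $D$. The number of classes is $c^\sim(F)$.

A *flat* of a hyperplane arrangement is a nonempty intersection of some of its hyperplanes, the whole space included. We use a standard consequence of the theorem of Zaslavsky (1975):
$$\#\{\text{flats}\}\le\#\{\text{chambers}\}\le\#\{\text{subfamilies with linearly independent normals}\}.\tag{1}$$
For the fully connected model with $mn$ hidden units, the maximum of both measures is $\sum_{i\le n}\binom{mn}{i}=\alpha^{n+o(n)}$ (Takai et al., 2021, Theorem 1).

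### 2.2 The group invariant shallow model

Let $\mathcal E$ be the algebra of complex $n\times n$ matrices commuting with $G$. These are the matrices whose entries are constant on the orbits of $G$ on $[n]^2$. Put $\tau(B)=\frac1n\operatorname{tr}B$. Every diagonal entry of $B\in\mathcal E$ equals $\tau(B)$.

The invariant model with $m$ channels consists of the functions
$$F(x)=b+\sum_{i=1}^m v_i\sum_{j=1}^n\operatorname{ReLU}(x^\top W_ie_j+c_i),\tag{2}$$
with real $W_i\in\mathcal E$ and $b,v_i,c_i\in\mathbb R$. Its hyperplanes are $H_{ij}=\{x:x^\top W_ie_j+c_i=0\}$.

We take $K$ stable under $G$, and write $c^\#(G,m)$ and $c^\sim(G,m)$ for the maxima over (2). Our estimates do not depend on $K$. Since $K$ is convex, $c^\#(F)$ is at most the number of chambers, and $c^\sim(F)$ is at most the number of $G$-orbits of chambers.

Averaging an interior point of $K$ over $G$ gives an interior point $t\mathbf 1$. The substitution $x\mapsto\lambda(x-t\mathbf 1)$ preserves the form (2), so any bounded part of the arrangement can be moved inside $K$. If all $v_i=1$ and all $W_i\ne0$, convexity shows that $F$ is not affine near any point of any $H_{ij}$. Hence every chamber can be made to give its own linear region.

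If $G$ is 2-transitive, then $\mathcal E$ is spanned by $I$ and $J=\mathbf 1\mathbf 1^\top$, and (2) is the Deep Sets model.

### 2.3 Two facts on primitive groups

Let $d_1\ge d_2\ge\cdots$ be the degrees of the irreducible summands of $\mathbb C^n$, listed with multiplicity and followed by zeros. Let $s(G)$ be the smallest size of an orbit of a point stabilizer on the other points. We consider two conditions:
$$\text{(A)}\quad d_1=o(n),\qquad\qquad\text{(B)}\quad s(G)\to\infty.$$

Cameron et al. (1983) proved, using the classification of finite simple groups, that the order of a point stabilizer of a primitive group is bounded by a function of $s(G)$. Since $d_1^2\le|G|$, this gives the first fact.

**Fact 1.** *Every sequence of primitive groups has a subsequence satisfying (B) or $d_1=O(\sqrt n)$.*

A point $z$ *distinguishes* $j$ and $j'$ if $(z,j)$ and $(z,j')$ lie in different $G$-orbits. Equivalently, $B_{zj}\ne B_{zj'}$ for some real $B\in\mathcal E$.

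**Fact 2** (Babai, 1981). *There is an absolute constant $c>0$ such that, if $G$ is primitive and not 2-transitive, any two distinct points are distinguished by at least $c\sqrt n$ points.*

## 3 The growth rate of the number of linear regions

Every projection $P\in\mathcal E$ limits the independence of the normals $W_ie_j$. Indeed, a linear relation among the matrices $(I-P)W_i$ produces, at each point $j$, a combination of normals lying in the range of $P$. That range has dimension only $n\tau(P)$. This observation suggests the following definition.

**Definition 1.** For $W\in\mathcal E^m$, a projection $P\in\mathcal E$ and $X\subset[m]$, put
$$\operatorname{def}_{W,P}(X)=|X|-\dim\operatorname{span}\{W_i-PW_i:i\in X\}.$$
A probability distribution $\pi$ on the subsets of $[m]$ is *admissible for $W$* if
$$\mathbb E_\pi\operatorname{def}_{W,P}(X)\le\tau(P)\quad\text{for every projection }P\in\mathcal E.$$
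Let $\Psi_m(G)$ be the supremum of $\operatorname{Ent}(\pi)$ over all $W\in\mathcal E^m$ and all $\pi$ admissible for $W$.

By Schur's lemma, a constituent of degree $d$ and multiplicity $\mu$ contributes a block $M_\mu(\mathbb C)$ to $\mathcal E$, on which $\tau$ is $d/n$ times the usual trace. So $\Psi_m(G)$ depends only on the pairs $(d/n,\mu)$.

**Theorem 1.** *If the groups are primitive, or satisfy (A), or satisfy (B), then*
$$c^\#(G,m)=\exp\big(n\Psi_m(G)+o(n)\big).$$

The rate often reduces to a concave maximization with $m$ linear constraints. For $\theta=(\theta_0,\dots,\theta_{m-1})\in[0,1]^m$, define
$$\Phi_m(\theta)=\max\big\{\operatorname{Ent}(\pi):\ \mathbb E_\pi(|X|-k)_+\le\theta_k\ \text{ for }0\le k<m\big\}.$$
The next statement is proved in Appendix A.

**Proposition 1.** *The function $\Phi_m$ is continuous. With $\theta_k=1-(d_1+\dots+d_k)/n$, every transitive group satisfies*
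$$\log(m+1)\le\Phi_m(\theta)\le\Psi_m(G)\le\log\alpha.$$
*We have $\Psi_m(G)=\Phi_m(\theta)$ if $\mathbb C^n$ is multiplicity-free, and also if $m=2$. We have $\Psi_m(G)=\log\alpha$ if $d_1\le n/m$.*

### 3.1 The upper bound

Fix a network (2). Suppose that the normals indexed by $S\subset[m]\times[n]$ are independent, and put $X_j=\{i:(i,j)\in S\}$.

For each $j$, the span of $\{W_ie_j:i\in X_j\}$ meets the range of $P$ in dimension at least $\operatorname{def}_{W,P}(X_j)$. These spans form a direct sum, so
$$\sum_j\operatorname{def}_{W,P}(X_j)\le n\tau(P).$$
Thus the empirical distribution of $X_1,\dots,X_n$ is admissible.

There are at most $(n+1)^{2^m}$ empirical distributions, and at most $e^{n\operatorname{Ent}(\pi)}$ sequences have a given one $\pi$. By (1), every transitive group satisfies
$$c^\sim(G,m)\le c^\#(G,m)\le(n+1)^{2^m}e^{n\Psi_m(G)}.\tag{3}$$

### 3.2 The lower bound

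We first take complex weights from an algebra of bounded dimension.

**Definition 2.** Let $\mathcal B$ be a fixed finite direct sum of full complex matrix algebras. An *incoherent embedding* is a sequence of $*$-homomorphisms $\mathcal B\to\mathcal E$, not necessarily unital, such that for every $B\in\mathcal B$,
$$\max_{j\ne k}|B_{jk}|\to0,\qquad \tau(B)\to\tau_\infty(B),$$
and $\tau_\infty(P)>0$ for every nonzero projection $P\in\mathcal B$. Here we identify $B$ with its image.

The next proposition, proved in Appendix B, says that projections are asymptotically the only obstruction to independence.

**Proposition 2.** *Let $\mathcal B$ be incoherently embedded. Let $\Lambda_1,\dots,\Lambda_n$ be independent copies of a random subspace $\Lambda\subset\mathcal B$ with a fixed, finitely supported law and $\mathbb P(\Lambda=0)>0$. Then*
$$\frac1n\,\mathbb E\dim\sum_{j=1}^n\Lambda_je_j\ \longrightarrow\ \min_P\big\{\tau_\infty(P)+\mathbb E\dim(1_{\mathcal B}-P)\Lambda\big\},$$
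*where $P$ ranges over the projections of $\mathcal B$.*

Passing to such an algebra loses arbitrarily little entropy, as we show in Appendix C.

**Proposition 3.** *Assume (A) or (B), and let $\delta>0$. Along some subsequence, $\Psi_m(G)$ converges to a limit $\psi$, and there exist an incoherently embedded $\mathcal B$, a nonempty open set $\mathcal W\subset\mathcal B^m$, a number $\varepsilon>0$ and a distribution $\pi$ such that $\pi(\emptyset)>0$, $\operatorname{Ent}(\pi)\ge\psi-\delta$, and*
$$\mathbb E_\pi\operatorname{def}_{W,P}(X)\le(\tau_\infty(P)-\varepsilon)_+\tag{4}$$
*for all $W\in\mathcal W$ and all projections $P\in\mathcal B$. Moreover $\tau(1_{\mathcal B})\to1$, and $1_{\mathcal B}=I$ under (A).*

We now produce many flats. For use in Section 4, we place them all inside a prescribed flat of small codimension.

**Proposition 4.** *In the setting of Proposition 3, let $Z_1,Z_2\subset[n]$ be disjoint sets of size $o(n)$ such that the vectors $1_{\mathcal B}e_z$, $z\in Z_1\cup Z_2$, are independent. Put $S_0=(\{1\}\times Z_1)\cup(\{2\}\times Z_2)$. For almost all real parameters in (2), the flat $L_0=\bigcap_{(i,j)\in S_0}H_{ij}$ has codimension $|S_0|$ and contains at least $\exp(n\operatorname{Ent}(\pi)-o(n))$ flats.*

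*Proof.* **Choice of complex parameters.** The normals indexed by $S_0$ are independent when $W_1=W_2=1_{\mathcal B}$. For each $n$ they are therefore independent outside a proper algebraic subset of $\mathcal B^m$. Fix $W\in\mathcal W$ outside these countably many subsets.

Next, by avoiding finitely many hyperplanes, choose $c\in\mathbb C^m$ with the following property. Whenever $(W_i)_{i\in X}$ is independent and $i'\notin X$,
$$W_{i'}=\sum_{i\in X}\lambda_iW_i\quad\Longrightarrow\quad c_{i'}\ne\sum_{i\in X}\lambda_ic_i.\tag{5}$$

**A random flat.** Draw $X_1,\dots,X_n$ independently from $\pi$, and put $\Lambda_j=\operatorname{span}\{W_i:i\in X_j\}$. By (4) with $P=0$, we have $\dim\Lambda_j=|X_j|$ almost surely. Let $U$ be the span of $\sum_j\Lambda_je_j$ and the normals indexed by $S_0$.

Extend $S_0$ to the index set $S$ of a basis of $U$, using pairs $(i,j)$ with $i\in X_j$. Let $L(S)$ be the corresponding complex flat. By (4), the minimum in Proposition 2 is attained at $P=0$. Hence the expected number of pairs $(i,j)$ with $i\in X_j$ that are missing from $S$ is $o(n)$.

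Put $D=\dim\mathcal B$ and
$$\Delta_j=\dim(U+\mathcal Be_j)-\dim U=D-\dim\{B\in\mathcal B:Be_j\in U\}.$$
Then $\Delta_j\le D-|X_j|$. We show that equality usually holds.

Fix $\gamma\in(0,1)$ such that $\gamma D\le\varepsilon$ and $\gamma D\le\tau_\infty(P)$ for all projections $P\ne0$. Independently replace each $\Lambda_j$ by $\mathcal B$ with probability $\gamma$. By (4), the minimum in Proposition 2 for the new law is still attained at $P=0$. The new sum thus has expected dimension
$$n\mathbb E|X|+\gamma n(D-\mathbb E|X|)-o(n).$$
This is at most $\mathbb E\dim U+\gamma\sum_j\mathbb E\Delta_j$, and $\mathbb E\dim U\le n\mathbb E|X|+o(n)$. Therefore
$$\sum_j\mathbb E\big(D-|X_j|-\Delta_j\big)=o(n).$$

**Recovering the random sets.** Call $j$ *good* if $X_j\times\{j\}\subset S$ and $\Delta_j=D-|X_j|$. The expected number of other points is $o(n)$. For good $j$ we claim that
$$X_j=\{i:L(S)\subset H_{ij}\}.$$
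Suppose that $L(S)\subset H_{i'j}$ with $i'\notin X_j$. Then the affine equation of $H_{i'j}$ is a linear combination of those indexed by $S$. In particular $W_{i'}e_j\in U$. Since $\Delta_j=D-|X_j|$, this forces $W_{i'}\in\Lambda_j$. The expansion of $W_{i'}e_j$ in the basis indexed by $S$ is unique, so the constant terms satisfy the same relation as the matrices. This contradicts (5) and proves the claim.

Fano's inequality, applied to each $j$, now gives $\operatorname{Ent}(X_1,\dots,X_n\mid L(S))=o(n)$. Hence $L(S)$ takes at least $\exp(n\operatorname{Ent}(\pi)-o(n))$ values.

**Return to real parameters.** Choose one set $S$ for each value. The normals indexed by each chosen $S$ are independent. For distinct chosen $S,S'$, the vectors $(W_ie_j,c_i)$ indexed by $S\cup S'$ have rank greater than $\min\{|S|,|S'|\}$. These conditions guarantee that the flats are nonempty and distinct. They define a nonempty Zariski-open subset of $\mathcal E^m\times\mathbb C^m$. Since $\mathcal E$ has a basis of real matrices, they hold for almost all real parameters. ∎

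*Proof of Theorem 1.* Suppose that $\frac1n\log c^\#(G,m)\le\Psi_m(G)-2\delta$ along a subsequence, for some $\delta>0$. By Fact 1 we may assume (A) or (B). Apply Propositions 3 and 4 with $Z_1=Z_2=\emptyset$. By (1) and Section 2.2, some network has at least $\exp(n(\psi-\delta)-o(n))$ regions, a contradiction. Together with (3), this proves the theorem. ∎

## 4 The number of equivalence classes of linear functions

Dividing the number of regions by $|G|$ does not give a lower bound on $c^\sim$, because two pieces may be related by an isometry outside $G$. We control all isometries through the angles between facets.

**Theorem 2.** *If the groups are primitive and not 2-transitive, or if $d_1=o(n/\log n)$, then*
$$c^\sim(G,m)=\exp\big(n\Psi_m(G)+o(n)\big).$$

By (3), only the lower bound is needed. We argue along subsequences as before. Fact 1 leaves two cases:

1. $d_1=o(n/\log n)$.
2. The groups are primitive, not 2-transitive, and satisfy (B).

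Fix $\delta>0$ and the data of Proposition 3.

### 4.1 A small set of reference hyperplanes

Given $Z_1,Z_2\subset[n]$, call $j$ *resolved* if, for every $j'\ne j$, each of $Z_1$ and $Z_2$ contains a point distinguishing $j$ and $j'$.

**Lemma 1.** *There are sets $Z_1,Z_2$ of size $o(n/\log n)$ that satisfy the hypotheses of Proposition 4 and leave only $o(n)$ points unresolved.*

*Proof.* Independently put each point in $Z_1$ with probability $\beta$, in $Z_2$ with probability $\beta$, and otherwise in neither. We will have $\beta n\to\infty$ and $\beta=o(1/\log n)$, so the size bound holds with probability tending to one.

*Case 1.* Choose $\beta=o(1/\log n)$ with $\beta n/d_1\to\infty$. The independence hypothesis is automatic, since $1_{\mathcal B}=I$. Write $\mathbb C^n=\bigoplus_tV_t$ as an orthogonal sum of irreducibles, with projections $P_t$.

A subspace of codimension $k$ in $V_t$ misses at least $kn/d_t$ of the vectors $P_te_z$. Indeed, the squared lengths of their components orthogonal to it sum to $k$, and each is at most $d_t/n$. Adding one uniformly sampled vector therefore multiplies the expected codimension by at most $1-1/d_t$.

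The set $Z_1$ stochastically contains the set obtained from a Poisson number, of mean $\beta n$, of uniform samples. So the space
$$N=\{P_te_z:\ z\in Z_1,\ t\text{ arbitrary}\}^\perp$$
has expected dimension at most $\sum_td_te^{-\beta n/d_t}=o(n)$.

If $Z_1$ does not distinguish $j$ and $j'$, then $e_j-e_{j'}\in N$. At most $2\dim N$ points belong to such pairs. The same holds for $Z_2$, and Markov's inequality finishes this case.

*Case 2.* Take $\beta=n^{-1/3}$. By Fact 2, some point is unresolved with probability at most $2n^2e^{-cn^{1/6}}\to0$.

It remains to check independence. Put $Q=I-1_{\mathcal B}$ and $Z=Z_1\cup Z_2$, and assume $Q\ne0$. A dependence gives a unit vector supported on $Z$ and fixed by $Q$. Then $\sum_{z\in Z}Qe_ze_z^*Q$ has operator norm at least $1$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $\rho$, and their sum has an expectation of norm $\mu\le1$, then the sum has norm at least $1$ with probability at most $n(e\mu)^{1/\rho}$. Here $\mu=2n^{-1/3}$ and $\rho=\tau(Q)\to0$, so this probability tends to zero. ∎

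Fix these sets. For real nonzero weights, put $\nu_{ij}=W_ie_j/\|W_ie_j\|$. The denominator does not depend on $j$. Let $U_0$ be the span of the normals indexed by $S_0$.

**Lemma 2.** *For almost all real weights the following holds. If $j$ is resolved, $\sigma,\sigma'\in\{\pm1\}$, and $\sigma\nu_{ij}$ and $\sigma'\nu_{i'j'}$ have the same projection onto $U_0$, then $(\sigma,i,j)=(\sigma',i',j')$.*

*Proof.* Equality of the projections means that
$$\sigma\langle\nu_{hz},\nu_{ij}\rangle=\sigma'\langle\nu_{hz},\nu_{i'j'}\rangle\qquad(h\in\{1,2\},\ z\in Z_h).$$
These equations are real analytic on the set where all $W_i\ne0$. That set is connected, since $\dim\mathcal E\ge2$. It suffices to show that the equations hold identically only for equal triples.

Substituting $\pm J$ for each weight matrix, with all choices of signs, gives $i=i'$ and $\sigma=\sigma'$. Now choose $h\in\{1,2\}\setminus\{i\}$ and put $W_h=I$. We obtain $(W_i)_{zj}=(W_i)_{zj'}$ for all $z\in Z_h$ and all real $W_i\in\mathcal E$. Since $j$ is resolved, $j=j'$. ∎

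### 4.2 Proof of Theorem 2

Choose generic real weights and biases satisfying Proposition 4 and Lemma 2. We may assume that $W_1$ is invertible and that the constant row sums $w_1,w_2$ of $W_1,W_2$ are nonzero. Negating $(W_i,c_i)$ does not change the arrangement, so we may take $w_1>0>w_2$. Put $b=0$ and all $v_i=1$.

**Equivalences preserve facet normals.** Suppose $x^\top W_ie_j\le0$ for $i=1,2$ and all $j$. Summing over $j$ gives $x^\top\mathbf 1=0$. Then $x^\top W_1=0$, and so $x=0$. It follows that $F(x)\to\infty$ as $\|x\|\to\infty$.

Choose $T$ so large that the bounded open set $O=\{F<T\}$ meets every chamber and the relative interior of each of its facets. Rescale as in Section 2.2 so that $O\subset K$.

For a chamber $C$, let $\mathcal N(C)$ be the set of inward unit normals of its facets. An equivalence between the pieces on $C$ and $C'$ preserves the values of $F$, so it maps $\overline C\cap O$ onto $\overline{C'}\cap O$. The set $\mathcal N(C)$ can be read from the boundary points belonging to $\overline C\cap O$ near which this set is a closed half-space. Hence the orthogonal part $A$ of the equivalence satisfies
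$$A\,\mathcal N(C)=\mathcal N(C').\tag{6}$$

**Many chambers are anchored.** Call $C$ *anchored* if $\mathcal N(C)$ contains a basis of $U_0$. By Proposition 4 and (1), the arrangement restricted to $L_0$ has at least $\exp(n\operatorname{Ent}(\pi)-o(n))$ chambers $C_0$. For each, choose a chamber $C$ of the full arrangement whose closure contains $C_0$.

Different $C_0$ give different $C$, because they differ in the sign of a hyperplane not containing $L_0$. At a point of $C_0$, the largest linear subspace of the tangent cone of $\overline C$ is $U_0^\perp$. The facet normals of this cone therefore span $U_0$, and $C$ is anchored.

**Each class contains few anchored chambers.** Fix $C$, and let $C'$ be anchored and equivalent to it. Record a basis $y_1,\dots,y_{|S_0|}$ of $U_0$ in $\mathcal N(C')$, together with the vectors $A^{-1}y_a\in\mathcal N(C)$. There are at most $(2mn)^{2|S_0|}$ possible records.

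A record determines $\langle Av,y_a\rangle=\langle v,A^{-1}y_a\rangle$ for every $v\in\mathcal N(C)$. By (6), it determines the projection of $\mathcal N(C')$ onto $U_0$. By Lemma 2, it then determines, for each resolved $j$, which $H_{ij}$ carry a facet of $C'$ and on which side $C'$ lies.

If $u$ points are unresolved, the remaining facets and sides can be specified in at most $3^{mu}$ ways. A chamber is determined by its facet inequalities. So each class contains at most
$$(2mn)^{2|S_0|}\,3^{mu}=e^{o(n)}$$
anchored chambers, and $c^\sim(F)\ge\exp(n(\psi-\delta)-o(n))$. Since $\delta$ and the initial subsequence were arbitrary, the theorem follows. ∎

## 5 Specific groups

We call $\lim c^{1/n}$ the *base* of a count $c$. In the following examples, Theorems 1 and 2 and Proposition 1 determine both measures.

### 5.1 Examples

**Example 1 (graphs).** Let $S_N$, $N\ge5$, act on the $n=\binom N2$ edges of a complete graph. This action is primitive, not 2-transitive, and multiplicity-free with degrees $n-N$, $N-1$ and $1$. Thus $\theta_1\to0$, and the limiting constraint is $|X|\le1$. Both measures have base $m+1$.

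**Example 2 (cyclotomic groups).** Fix $r\ge2$. For a prime $n\equiv1\pmod r$, let $G$ consist of the maps $x\mapsto a^rx+b$ of $\mathbb F_n$ with $a\ne0$. This group is primitive and not 2-transitive. Its representation is multiplicity-free, with the trivial constituent and $r$ constituents of degree $(n-1)/r$.

Here $\theta_k\to(1-k/r)_+$. Since $(y-k)_+\le(1-k/r)_+\,y$ for $0\le y\le r$, the constraints reduce to $|X|\le r$ and $\mathbb E|X|\le1$. The entropy is maximized by weights proportional to $z^{|X|}$, with $z\le1$ chosen to make $\mathbb E|X|=1$. Both measures therefore have base
$$\min_{z>0}\ \frac1z\sum_{k=0}^r\binom mkz^k.$$
For $r=2$, the Paley case, this is $m+\sqrt{2m(m-1)}$. For $r\ge m$ it is $\alpha$.

The model has $m(r+3)+1$ parameters. With $m=r=2$, eleven parameters give $4^{n-o(n)}$ inequivalent linear pieces.

**Example 3 (two channels).** For arbitrary primitive groups that are not 2-transitive, put $t=\min\{1/4,\,1-d_1/n\}$. The optimal distribution gives mass $t$ to $\{1,2\}$ and equal masses to the other three sets. Hence
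$$c^\sim(G,2)^{1/n}=t^{-t}\Big(\frac3{1-t}\Big)^{1-t}+o(1).$$
The fully connected base $4$ is attained exactly when $d_1\le(3/4+o(1))n$.

**Example 4 (convolutions).** If $|G|=o(n^2/\log^2n)$, then $d_1=o(n/\log n)$, and both measures have base $\alpha$. This covers convolution over any finite group with unrestricted filters. It also covers periodic square images with translations, quarter turns and reflections.

### 5.2 Comparison of the measures

| Model | Parameters in each $W_i$ | Base of $c^\#$ | Base of $c^\sim$ |
|---|---|---|---|
| Deep Sets | $2$ | $m+1$ | $1$ |
| $S_N$ on edges | $3$ | $m+1$ | $m+1$ |
| Paley | $3$ | $m+\sqrt{2m(m-1)}$ | $m+\sqrt{2m(m-1)}$ |
| Cyclotomic, $r=m$ | $m+1$ | $\alpha$ | $\alpha$ |
| Group convolution | $n$ | $\alpha$ | $\alpha$ |
| Fully connected | $n^2$ | $\alpha$ | $\alpha$ |

The last row and the entry $1$ are due to Takai et al. (2021, Theorems 1 and 3). One more shared parameter per channel is enough to turn their polynomial growth into exponential growth.

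### 5.3 The conditions on the degrees are sharp

**Proposition 5.** *Let $a>0$.*

1. *There are transitive groups with $d_1\le an$ and $\Psi_m(G)=\log\alpha$, but $\limsup c^\#(G,m)^{1/n}<\alpha$.*
2. *There are transitive groups with $d_1\sim an/\log n$ for which $c^\#$ has base $\alpha$, but $\limsup c^\sim(G,m)^{1/n}<\alpha$.*

*Proof.* Let $G=C_k\wr S_\ell$ act on $\ell$ blocks of size $k\ge2$, so $n=k\ell$. The degrees are $1$, $\ell-1$, and $\ell$ for each nontrivial character of $C_k$. Thus $d_1=n/k$. Each matrix in $\mathcal E$ is a block diagonal matrix with equal circulant blocks, plus a multiple of $J$.

For (1), fix $k\ge\max\{m,1/a\}$. Proposition 1 gives $\Psi_m(G)=\log\alpha$. The normals belonging to two blocks span dimension at most $2k+1$. An independent family therefore has more than $k$ members in at most one block. By (1),
$$c^\#(G,m)\le\ell\,2^{mk}\rho^\ell,\qquad \rho=\sum_{i\le k}\binom{mk}i.$$
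With $p=1/m\le1/2$, we have $\rho\alpha^{-k}\le\sum_{i\le k}\binom{mk}ip^i(1-p)^{mk-i}<1$. This proves the first claim.

For (2), take $k\sim a^{-1}\log\ell$. Theorem 1 and Proposition 1 give the base of $c^\#$. The signs of the units of a block depend only on its $k$ coordinates and the sum of all coordinates. They come from the same arrangement in $\mathbb R^{k+1}$ for every block, so the number $R$ of possible patterns is at most $(mk+1)\alpha^k$.

Chambers with the same multiset of block patterns lie in one $G$-orbit. Hence
$$c^\sim(G,m)\le\binom{R+\ell}{\ell}\le\big(e(1+R/\ell)\big)^\ell,$$
and $\frac1n\log c^\sim(G,m)\le(\log\alpha-a)_++o(1)$. ∎

## 6 Conclusion

We determined the exponential rates of $c^\#$ and $c^\sim$ for shallow networks invariant under primitive groups. The two rates agree except for Deep Sets, and both can equal the fully connected rate with a bounded number of parameters. At this scale, the separation found by Takai et al. (2021) depends on the particular group and does not follow from invariance alone.

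Our results concern a fixed number of channels in one hidden layer, and we give no explicit bound on the $o(n)$ terms. When $m\ge3$ and constituents of large degree are repeated, the rate is given by Definition 1, but we have no simpler formula for it.

## Appendix A. Proof of Proposition 1

Given a distribution $\pi$ and $\varepsilon>0$, define $\pi^\varepsilon(X)=(\pi(X)-\varepsilon)_+$ for $X\ne\emptyset$, and put the remaining mass on $\emptyset$. Then $\pi^\varepsilon(\emptyset)>0$. Also $\operatorname{Ent}(\pi^\varepsilon)\to\operatorname{Ent}(\pi)$ as $\varepsilon\to0$, uniformly in $\pi$.

For every nonnegative integer-valued function $f$ with $f(\emptyset)=0$,
$$\mathbb E_{\pi^\varepsilon}f\le(\mathbb E_\pi f-\varepsilon)_+.\tag{7}$$
Indeed, if the left side is positive, some set with $f\ge1$ has lost mass exactly $\varepsilon$. Applying (7) to $f(X)=(|X|-k)_+$ proves that $\Phi_m$ is continuous.

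**The outer bounds.** The uniform distribution on sets of size at most one gives $\Phi_m(\theta)\ge\log(m+1)$. Admissibility at $P=I$ says $\mathbb E|X|\le1$. By subadditivity and concavity of entropy, the maximum under this constraint is $\log\alpha$. It is attained by including each channel independently with probability $1/m$. This distribution satisfies $\mathbb E(|X|-k)_+\le1-k/m$, so $\Phi_m(\theta)=\log\alpha$ when $d_1\le n/m$.

**The inequality $\Phi_m\le\Psi_m$.** Let $P_1,\dots,P_r$ be the projections of an orthogonal decomposition into irreducibles, and let $\mathcal D$ be their span. Put $W_i=\sum_ta_{it}P_t$, where all square submatrices of $(a_{it})$ are invertible. A Cauchy matrix has this property.

Let $\pi$ be feasible for $\Phi_m(\theta)$. Then $|X|\le r$ almost surely, so $(W_i)_{i\in X}$ is independent. Thus $\operatorname{def}_{W,P}(X)$ is the dimension of the intersection of its span with $P\mathcal E$.

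The space $\mathcal D\cap P\mathcal E$ is an ideal of $\mathcal D$, so it is spanned by all but $k$ of the $P_t$, for some $k$. The ranges of those $P_t$ lie in the range of $P$, which gives $\tau(P)\ge\theta_k$. The choice of $(a_{it})$ gives $\operatorname{def}_{W,P}(X)=(|X|-k)_+$. Hence $\pi$ is admissible.

**The equality cases.** Suppose the representation is multiplicity-free, and let $I-P$ project onto its $k$ largest constituents, or onto all of them if there are fewer. Then $\dim(I-P)\mathcal E\le k$ and $\tau(P)=\theta_k$. For every $W$, admissibility therefore implies $\mathbb E(|X|-k)_+\le\theta_k$.

Finally, let $m=2$, and consider a block $M_\mu(\mathbb C)$ belonging to degree $d_1$. Some nontrivial linear combination of $W_1,W_2$ is singular in this block. It is annihilated on the left by a minimal projection $P'$ of the block. For $P=I-P'$ we have $\tau(P)=\theta_1$ and $\operatorname{def}_{W,P}(\{1,2\})\ge1$. Together with $P=I$, this gives both constraints defining $\Phi_2$. ∎

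## Appendix B. Proof of Proposition 2

For every projection $P\in\mathcal B$,
$$\dim\sum_j\Lambda_je_j\le n\tau(P)+\sum_j\dim(1_{\mathcal B}-P)\Lambda_j.$$
This proves the upper bound. For the lower bound we may pass to subsequences.

Give $\mathcal B$ the inner product $\langle B,C\rangle=\tau_\infty(B^*C)$, with norm $|\cdot|$. For operators on $\mathcal B$, let $\|\cdot\|$ be the Hilbert–Schmidt norm. Let $L_B$ be left multiplication by $B$, and define $\Gamma_j:\mathcal B\to\mathbb C^n$ by $\Gamma_jB=Be_j$. Incoherence gives
$$\Gamma_j^*\Gamma_j\to\mathrm{Id},\qquad\max_{j\ne k}\|\Gamma_j^*\Gamma_k\|\to0.$$
If an operator $T$ on $\mathcal B$ has matrix $(T_{st})$ in an orthonormal basis $(B_s)$, put $\widehat T=\sum_{s,t}T_{st}B_sB_t^*\in\mathcal B$. Then
$$B\Gamma_j=\Gamma_jL_B,\qquad\Gamma_j^*B=L_B\Gamma_j^*,\qquad\sum_l\Gamma_lT\Gamma_l^*=\widehat T.\tag{8}$$

Let $\Pi_j$ be the projection of $\mathcal B$ onto $\Lambda_j$, and $\Pi$ the projection onto $\Lambda$. Define
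$$M=\sum_j\Gamma_j\Pi_j\Gamma_j^*,\qquad A^p_{jk}=\Gamma_j^*M^p\Gamma_k.$$
The range of $M$ is $\sum_j\Lambda_je_j$. By (8), the operator norm of $M$ is bounded. For fixed $p$, the sums $\sum_k\|A^p_{jk}\|^2$ and $\sum_j\|A^p_{jk}\|^2$ are also bounded. These bounds are deterministic and independent of $n$.

### B.1 Concentration

By transitivity, $\mathbb E[A^p_{jj}\mid\Lambda_j]=f_p(\Lambda_j)$ for a bounded function $f_p$ that does not depend on $j$.

**Lemma 3.** *For each fixed $p\ge0$:*

*(a)* $\max_{j\ne k}\mathbb E\|A^p_{jk}\|^2\to0$.

*(b)* $\mathbb E\|A^p_{jj}-f_p(\Lambda_j)\|^2\to0$.

*(c) There are deterministic operators $T_{p,b}$, bounded in $n$ and independent of $l$ and $k$, such that*
$$\mathbb E[\Pi_lA^p_{lk}]=\sum_{b\le p}T_{p,b}\,\mathbb EA^b_{lk}+\rho_{lk},\qquad\max_k\sum_l\|\rho_{lk}\|^2\to0.$$

*Proof.* The case $p=0$ is immediate. Assume all three statements for exponents less than $p$. Let a prime denote the replacement of $\Lambda_l$ by an independent copy. Telescoping gives
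$$A^p_{jk}-(A^p_{jk})'=\sum_{a+b=p-1}A^a_{jl}(\Pi_l-\Pi_l')(A^b_{lk})'.\tag{9}$$

We use hypercontractivity on finite product spaces (O'Donnell, 2014, Theorem 10.21). If $f$ is a sum of functions each depending on at most $a$ of the variables, then $\mathbb E|f|^4\le C(\mathbb E|f|^2)^2$, where $C$ depends only on $a$ and the law of one variable. This applies to the entries of $A^a_{jl}$. With (a) and the bounded row sums, it yields
$$\sum_{l\ne j}\mathbb E\|A^a_{jl}\|^4\to0\qquad(a<p).$$
The sums $\sum_l\mathbb E\|A^b_{lk}\|^4$ are bounded. By Cauchy–Schwarz, the expected squared norms of (9), summed over $l\ne j$, tend to zero uniformly in $j$ and $k$.

For $k=j$, the Efron–Stein inequality, conditional on $\Lambda_j$, now proves (b). For $k\ne j$, the remaining term $l=j$ tends to zero by (a) for smaller exponents. So the variance of $A^p_{jk}$ tends to zero uniformly.

To control its mean, write $A^p_{jk}=\sum_l\Gamma_j^*\Gamma_l\Pi_lA^{p-1}_{lk}$. Statement (c) for $p-1$, equation (8) and Cauchy–Schwarz give
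$$\mathbb EA^p_{jk}=\sum_{b<p}L_{\widehat T_{p-1,b}}\,\mathbb EA^b_{jk}+o(1)=o(1)\qquad(j\ne k).$$
This proves (a).

For (c), put $j=l$ in (9), multiply on the left by $\Pi_l$, and take expectations. By (b), replacing $A^a_{ll}$ by $f_a(\Lambda_l)$ causes an error of at most $o(1)(\mathbb E\|A^b_{lk}\|^2)^{1/2}$. The squares of these errors sum over $l$ to $o(1)$. Since $\Lambda_l$ is independent of the primed quantities, $\mathbb E[\Pi_lA^p_{lk}]$ equals, up to such errors,
$$\mathbb E\Pi\;\mathbb EA^p_{lk}+\sum_{a+b=p-1}\Big(\mathbb E[\Pi f_a(\Lambda)\Pi]\;\mathbb EA^b_{lk}-\mathbb E[\Pi f_a(\Lambda)]\;\mathbb E[\Pi_lA^b_{lk}]\Big).$$
Applying (c) for $b<p$ completes the induction. ∎

### B.2 The resolvent

For $\eta\in\{1,\frac12,\frac13,\dots\}$, put $R=(\eta I+M)^{-1}$. Let $R^{(j)}$ be the same resolvent with the $j$th summand of $M$ omitted, and put $g_j=\Gamma_j^*R^{(j)}\Gamma_j$. The resolvent identity gives
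$$\Gamma_j^*R\Gamma_j=(g_j^{-1}+\Pi_j)^{-1}.\tag{10}$$

By uniform polynomial approximation, Lemma 3(b) also holds with $R$ in place of $M^p$. Condition on the event $\Lambda_j=0$, which has probability $p_0>0$ and is independent of $g_j$. We find that $g_j-\mathbb Eg_j\to0$ in $L^2$.

After passing to a subsequence, $g_j$ therefore converges in $L^2$ to a deterministic operator $g_\eta$, for every $\eta$ in our list. These operators increase as $\eta$ decreases, and are bounded below by a positive constant times the identity. Define
$$|B|_\eta^2=\langle B,g_\eta B\rangle,\qquad Y=\Pi(g_\eta^{-1}+\Pi)^{-1}.$$

By (10), the limit $q_\eta(B)=\lim_n\mathbb E\tau(B^*RB)$ equals $\mathbb E\langle B,(g_\eta^{-1}+\Pi)^{-1}B\rangle$. Hence
$$p_0|B|_\eta^2\le q_\eta(B)\le|B|_\eta^2.$$
Cyclicity of the trace gives $q_\eta(BC)\le\|C\|_{\rm op}^2\,q_\eta(B)$. So
$$\{B\in\mathcal B:\ \sup_\eta|B|_\eta<\infty\}$$
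is a right ideal. It equals $P\mathcal B$ for a projection $P$, which we now fix.

Equations (8) and (10) give $\mathbb E\tau(MR)\to\mathbb E\operatorname{tr}Y$ and $\mathbb E\tau(MRP)\to\mathbb E\operatorname{tr}(YL_P)$. Since $\operatorname{tr}(MR)\le\operatorname{rank}M$,
$$\liminf_n\frac1n\mathbb E\operatorname{rank}M\ge\mathbb E\operatorname{tr}Y.\tag{11}$$
Since $MR=I-\eta R$ and $q_\eta(P)$ is bounded,
$$\mathbb E\operatorname{tr}(YL_P)=\tau_\infty(P)-\eta q_\eta(P)\longrightarrow\tau_\infty(P)\qquad(\eta\to0).\tag{12}$$

### B.3 The remaining trace

Fix a value of $\Lambda$. Put $T=(\mathrm{Id}-L_P)Y$ and $k=\dim(1_{\mathcal B}-P)\Lambda$. We show that
$$\operatorname{tr}T\to k\qquad(\eta\to0).\tag{13}$$

The rank of $T$ is at most $k$. The operator $Y$ is a contraction for $|\cdot|_\eta$, because
$$g_\eta^{1/2}Yg_\eta^{-1/2}=S(\mathrm{Id}+S)^{-1},\qquad S=g_\eta^{1/2}\Pi g_\eta^{1/2}\ge0.$$
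By the definition of $P$, we also have $|PB|_\eta\le C|B|\le C'|B|_\eta$, with constants independent of $\eta$. Thus $L_P$ and $T$ are uniformly bounded for $|\cdot|_\eta$.

Let $u\in\Lambda$ and $w=(g_\eta^{-1}+\Pi)^{-1}u$. Then $u-Yu=g_\eta^{-1}w$, and
$$|u-Yu|_\eta^2=\langle w,g_\eta^{-1}w\rangle=\langle\Pi w,u\rangle-|\Pi w|^2\le|u|^2.$$
Since $u-Tu=(\mathrm{Id}-L_P)(u-Yu)+Pu$, it follows that $|u-Tu|_\eta=O(|u|)$.

Choose a complement $\Lambda'$ of $\Lambda\cap P\mathcal B$ in $\Lambda$. It has dimension $k$. By Dini's theorem on its unit sphere, $|u|/|u|_\eta\to0$ uniformly for nonzero $u\in\Lambda'$.

Write $T$ in a $|\cdot|_\eta$-orthonormal basis whose first $k$ vectors span $\Lambda'$. These matrices are bounded, and every limit point has the form
$$\begin{pmatrix}I_k&*\\0&N\end{pmatrix}.$$
Its rank is at most $k$, so $N=0$. This proves (13).

Combining (11), (12) and (13), we obtain
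$$\liminf_n\frac1n\mathbb E\operatorname{rank}M\ge\tau_\infty(P)+\mathbb E\dim(1_{\mathcal B}-P)\Lambda,$$
as required. ∎

## Appendix C. Proof of Proposition 3

Fix a small $\varepsilon>0$ and an integer $r\ge2m/\varepsilon$.

**The algebra.** Write $\mathcal E=\mathcal E'\oplus\mathcal E''$, where $\mathcal E'$ collects the blocks belonging to degrees at least $n/r$. Their multiplicities sum to at most $r$, so along a subsequence $\mathcal E'$ has a fixed isomorphism type.

Split the identity of $\mathcal E''$ into mutually orthogonal projections $P_t$ onto irreducible subspaces. We distribute these into $r$ classes, with sums $Q_1,\dots,Q_r$.

Under (B), put each $P_t$ in the class whose current trace is smallest. Then $\tau(Q_s)\le2/r$. An off-diagonal entry of any $B\in\mathcal E$ occurs at least $s(G)$ times in its row. Its absolute value is therefore at most $\|B\|_{\rm op}/\sqrt{s(G)}$.

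Under (A), we have $\mathcal E'=0$ for large $n$. Assign each $P_t$ to an independent uniformly random class. We have
$$\sum_t|(P_t)_{jk}|^2\le\sum_t(d_t/n)^2\le d_1/n,\qquad\sum_{k,t}|(P_t)_{jk}|^2=1.$$
Expanding the fourth moment gives
$$\sum_k\mathbb E\big|(Q_s-I/r)_{jk}\big|^4\le3\sum_k\Big(\sum_t|(P_t)_{jk}|^2\Big)^2\le3d_1/n.$$
The rows of a matrix in $\mathcal E$ are permutations of each other. So for some assignment, all entries of all the matrices $Q_s-I/r$ have absolute value at most $(3rd_1/n)^{1/4}=o(1)$.

In both cases we obtain unital $*$-homomorphisms $\mathcal E'\oplus\mathbb C^r\to\mathcal E$ under which off-diagonal entries tend to zero. Pass to a subsequence along which the traces converge to $\tau_\infty$ and $\Psi_m(G)\to\psi$. Discard the coordinates of $\mathbb C^r$ whose limiting trace is zero.

What remains is an incoherently embedded algebra $\mathcal B=\mathcal E'\oplus\mathbb C^{r'}$ with $\tau(1_{\mathcal B})\to1$. Under (A) nothing is discarded, so $1_{\mathcal B}=I$.

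**The weights and the distribution.** Fix one group $G_0$ far enough along the subsequence that $\Psi_m(G_0)\ge\psi-\varepsilon$ and its trace $\tau_0$ is within $\varepsilon$ of $\tau_\infty$ on all projections of $\mathcal E'\oplus\mathbb C^r$. For $G_0$, choose weights $W^0$ and an admissible distribution $\pi_0$ with $\operatorname{Ent}(\pi_0)\ge\psi-2\varepsilon$.

Define $W_i=W_i'\oplus a_i\in\mathcal B$. Here $W_i'$ is the $\mathcal E'$-component of $W_i^0$, and the $a_i$ are the rows of an $m\times r'$ Cauchy matrix.

Let $P=P'\oplus\chi$ be a projection of $\mathcal B$, with $\chi\in\{0,1\}^{r'}$. If $\chi$ has at least $m$ zeros, then $\operatorname{def}_{W,P}=0$. Otherwise, compare $P$ with the projection $\widetilde P=P'\oplus1_{\mathcal E''}$ for $G_0$. We have $\operatorname{def}_{W,P}\le\operatorname{def}_{W^0,\widetilde P}$, and therefore
$$\mathbb E_{\pi_0}\operatorname{def}_{W,P}\le\tau_0(\widetilde P)\le\tau_\infty(P)+\frac{2m}r+\varepsilon\le\tau_\infty(P)+2\varepsilon.$$

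By (7), the distribution $\pi=\pi_0^{3\varepsilon}$ satisfies (4) and $\pi(\emptyset)>0$. If $\varepsilon$ is small enough in terms of $m$ and $\delta$, then $\operatorname{Ent}(\pi)\ge\psi-\delta$.

**Openness.** Suppose that $W^{(k)}\to W$ and that (4) fails for $W^{(k)}$ and a projection $P_k$. By compactness we may assume $P_k\to P$. For large $k$, the projections $P_k$ and $P$ have the same rank in each block, so $\tau_\infty(P_k)=\tau_\infty(P)$. Lower semicontinuity of rank gives $\operatorname{def}_{W^{(k)},P_k}\le\operatorname{def}_{W,P}$ for large $k$. This contradicts (4) for $W$. Hence (4) holds on a neighborhood $\mathcal W$ of $W$. ∎
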